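\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\M{{\mathcal M}}
\def\e{{\epsilon}}
\def\rs{{\upharpoonright}}

\title{A universally consistent distribution-free learning rule\\ is a rank rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a learning rule distribution-free if its cross-validated predictions on randomly labelled data have the same joint law under every continuous distribution of the points. The monotone rule of Pestov has this property because it embeds the domain in the circle and then only looks at the order of the points. We prove that every universally consistent distribution-free rule is of this form. Without consistency, the only further non-degenerate examples come from lexicographic orders of countable length. The order is not assumed to exist: we recover it from the predictions under one distribution at a time, and then assemble the pieces by ordering the distributions themselves.
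\end{abstract}

\section{Introduction}

We consider binary classification in an uncountable standard Borel space $\Omega$. A learning rule $g=(g_n)$ turns a labelled $n$-sample $\sigma$ into a classifier $g_n(\sigma)\colon\Omega\to\{0,1\}$. It is {\em universally consistent} if, under every law of the labelled data, its expected error tends to the Bayes error.

Answering a question of \citet{DGL}, \citet{P} constructed a universally consistent rule whose expected error never increases with $n$. The construction starts by identifying $\Omega$ with the circle, and from then on it consults only the labels and the cyclic order of the points. As a result, the sample sizes needed to fill the cells of a random partition can be calculated for the uniform distribution and used for all the others ({\em loc.\ cit.}, Sect.~5). Monotonicity was later obtained without any order \citep{BDKMMS}. The order, however, gives the rule a second property, which is our subject.

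Take $N$ independent points with law $\mu$ and label them by tossing a fair coin. Train the rule on every ordered subsample, and let it predict at every point left out. The labels together with all these predictions,
\[
g_n(\sigma[i_1,\ldots,i_n])(x_j),\qquad i_1,\ldots,i_n,j\leq N\mbox{ distinct},
\]
form the {\em record} of the rule. Say that $g$ is {\em distribution-free} if, for each $N$, the law of the record is the same for all continuous (that is, non-atomic) $\mu$. Every cross-validation score is a function of the record. For a distribution-free rule, each such score gives an exact test of the hypothesis that the labels are noise, with critical values that can be tabulated once and for all.

Which universally consistent rules are distribution-free? Pestov's rule is, and so is any {\em rank rule}, which maps $\Omega$ injectively to the circle $[0,1)$ and uses only the ranks of the images. The Borel injection involved is an awkward object already for $\Omega=\R^2$, and one would hope for something more geometric. There are grounds for hope: optimal transport provides ranks in $\R^d$ that are unaffected by translations, are distribution-free at each sample size, and lead to consistent tests \citep{HBCM,DS}.

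We will show that there are no other examples. {\em For every universally consistent distribution-free rule there is a Borel injection $F\colon\Omega\to[0,1)$ such that, almost surely under every continuous distribution, the predictions are a fixed function of the labels and the ranks of the points $F(x_i)$, $F(x)$.} Much less than consistency is needed. A distribution-free rule that is not of this form has error exactly $1/2$, at all sample sizes, on some noiseless problem (Theorem~\ref{th:main}). For a rule in $\R^d$, $d\geq 2$, that commutes with translations, this already happens with Gaussian points labelled by a half-space (Theorem~\ref{th:euclid}).

We also describe the distribution-free rules without assuming consistency. Apart from those that ignore the test point, they are the rank rules of lexicographic orders of countable length (Theorem~\ref{th:lex}). The same follows for any countable family of statistics whose values on all subsamples are jointly distribution-free (Corollary~\ref{c:statistics}).

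Ranks have been characterized before. \citet{Bell} showed that the strongly distribution-free multisample statistics are the rank statistics, but that notion refers to the given order of the real line. In combinatorics, a theorem of Fra\"\i ss\'e says that an infinite relational structure with only one isomorphism type of substructure of each finite size is defined by some linear order \citep{F}. \citet{C} classified the permutation groups transitive on the subsets of each finite size, and \citet{AFKP} proved that the corresponding countable structures are exactly those admitting a unique invariant measure. Our hypothesis, restricted to the measures having a density with respect to one fixed measure, is a form of hereditary quasirandomness, of which the linear order is a known example \citep{CR}. For one fixed measure it is also known that a relation which is almost everywhere a linear order comes from a real function \citep[Lemma 5]{GN}. These results do not provide a measurable order on the domain that serves all distributions at once.

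Two examples show where the difficulty lies. First, reverse the order of the real line on the pairs with rational difference. No continuous distribution notices the change, yet the new relation is not transitive, and deleting countably many points will not repair it. So the hypothesis gives no exact structure on $\Omega$, only continuum many almost sure statements whose exceptional sets cannot be discarded together. Second, order the square $[0,1]^2$ lexicographically. Under each single continuous distribution the ranks are those of a real function. But no one function will do for all distributions, since it would send the vertical segments to uncountably many non-overlapping intervals. A rule based on this order is distribution-free, and under the Lebesgue measure it never sees the second coordinate.

The proof goes as follows. Ramsey's theorem gives a rank rule $\gamma$ whose records have the same laws as those of $g$. A coupling then provides, for each $\mu$, a {\em chart}: a map to $[0,1]$, defined $\mu$-almost everywhere, which turns $g$ into $\gamma$. The probability that the rule distinguishes two points is a metric in which the range of a chart is an arc or a circle. This makes the charts unique up to a rigid motion, and lets us choose them coherently. Next we compare two {\em measures} by asking which of them starts further to the left. This is a Borel total preorder with no exceptional sets, so a theorem of \citet{HMS} maps it to a lexicographic cube, and we transfer the map from measures back to points. Finally, either the cube can be replaced by the circle, or the phenomenon of the vertical segments occurs and the rule fails to learn.

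Section~\ref{s:rules} fixes the notation. The rank rule is found in Sect.~\ref{s:rank}, the charts in Sect.~\ref{s:charts}, and the order on measures in Sect.~\ref{s:measures}. The classification is proved in Sect.~\ref{s:free}, the main theorem in Sect.~\ref{s:consistency}, and its Euclidean version in Sect.~\ref{s:euclid}. Some remarks are collected in Sect.~\ref{s:remarks}.

\section{Learning rules and their records}
\label{s:rules}

A learning rule is a sequence of Borel maps $g_n\colon\Omega^n\times\{0,1\}^n\times\Omega\to\{0,1\}$, $n\geq1$, written $g_n(\bar x,\bar y)(x)$. Thus our rules are deterministic. Denote by $\M$ the set of continuous Borel probability measures on $\Omega$, and by $\lambda$ the Lebesgue measure on $[0,1]$. We say that $\rho$ {\em dominates} $\nu$ if $\nu\ll\rho$. Any countably many members of $\M$ are dominated by a single member of $\M$. A {\em null sample} from $\mu$ consists of i.i.d.\ points $X_i\sim\mu$ and independent fair labels $Y_i$.

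The record was defined in the introduction. The {\em table} $T^g_N(x_1,\ldots,x_N)$ of an unlabelled sample is the list of all the values
\[
g_n(x_{i_1},\ldots,x_{i_n},\bar y)(x_j),\qquad i_1,\ldots,i_n,j\leq N\mbox{ distinct},\quad \bar y\in\{0,1\}^n.
\]
For each $N$ there are finitely many possible tables. The table determines the record for every labelling and every reordering of the sample.

A rule is {\em blind} under $\mu$ if, for every $n$, the classifier trained on a null $n$-sample from $\mu$ is almost surely constant $\mu$-almost everywhere. The majority vote over the whole sample is an example. Blindness can be read off the laws of the records, so for a distribution-free rule it does not depend on $\mu\in\M$.

A {\em rank rule} is a rule $\gamma$ on $[0,1]$ for which $\gamma_n(\bar u,\bar y)(u)$, at distinct points $u_1,\ldots,u_n,u$, depends only on $\bar y$ and the relative order of these points. It can therefore be applied to distinct points of any linearly ordered set. We will use the set $[0,1)$ and the cubes $2^\alpha=\{0,1\}^\alpha$, where $\alpha$ is a countable ordinal, with the lexicographic order and the product Borel structure. Let $\Phi$ be a universally measurable map from $\Omega$ to one of these sets. The pair $(\gamma,\Phi)$ {\em represents} $g$ if for every $\mu\in\M$ the law of $\Phi$ is continuous and
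\begin{equation}
g_n(x_1,\ldots,x_n,\bar y)(x)=\gamma_n(\Phi(x_1),\ldots,\Phi(x_n),\bar y)(\Phi(x))
\label{eq:rep}
\end{equation}
for all $n$, all $\bar y$, and $\mu^{n+1}$-almost all $(\bar x,x)$. Since all labellings are covered, (\ref{eq:rep}) then holds almost surely in every learning problem with a continuous marginal.

We need some facts about standard Borel spaces $S,S'$; see \citet{K}, Theorems 17.25, 15.1, 18.1, 21.10 and 29.1. The probability measures on such a space form a standard Borel space, and $\M$ is a Borel subset of the one associated to $\Omega$.
\begin{enumerate}
\item[(D1)] If $B\subseteq S\times(S')^n$ is Borel, so is the function $(s,\nu)\mapsto\nu^n(B_s)$.
\item[(D2)] An injective Borel map has a Borel image and a Borel inverse.
\item[(D3)] The image of a Borel map $h\colon S\to S'$ is universally measurable, and $h$ has a universally measurable right inverse on it. Universally measurable maps are closed under composition.
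\item[(D4)] If the image of $h$ is uncountable, it contains a Cantor set. Hence, by (D3), there is a probability measure on $S$ under which $h$ has a continuous law.
\end{enumerate}
The one deeper result that we use is the following.

\begin{theorem}[\citealp{HMS}]
Let $\preceq$ be a Borel total preorder on a standard Borel space $S$. There are a countable ordinal $\alpha$ and a Borel map $f\colon S\to 2^\alpha$ such that $s\preceq s'$ if and only if $f(s)\leq f(s')$ lexicographically.
\label{th:HMS}
\end{theorem}

\section{Rank rules}
\label{s:rank}

The first lemma is the classical completeness of the order statistic \citep{Fr}. We include the short proof.

\begin{lemma}
Let $\mu\in\M$, and let $h\colon\Omega^N\to[0,1]$ be a symmetric Borel function with $\int h\,d\nu^N=c$ for every probability measure $\nu\ll\mu$. Then $h=c$ $\mu^N$-almost everywhere.
\label{l:complete}
\end{lemma}

\begin{proof}
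Take Borel sets $A_1,\ldots,A_N$ and numbers $t_i\geq0$. By homogeneity, the finite measure $\nu=\sum t_i\,\mu(\cdot\cap A_i)$ satisfies $\int(h-c)\,d\nu^N=0$. This is a polynomial identity in the $t_i$, and the coefficient of $t_1\cdots t_N$ is $N!\int_{A_1\times\cdots\times A_N}(h-c)\,d\mu^N$. So $h-c$ integrates to zero over every rectangle.
\end{proof}

The use of Ramsey's theorem below is the same as in the proof of Fra\"\i ss\'e's theorem.

\begin{lemma}
Let $\mu\in\M$. Suppose that, for each $N$, the record of $g$ on a null $N$-sample has the same law $Q_N$ under all probability measures $\nu\ll\mu$. Then there is a rank rule $\gamma$ whose records on null samples from $\lambda$ have the laws $Q_N$.
\label{l:model}
\end{lemma}

\begin{proof}
Given $\bar x\in\Omega^N$, permute its entries uniformly at random, attach fair labels, and let $Q^{\bar x}$ be the law of the resulting record. It is symmetric in $\bar x$, depends only on $T^g_N(\bar x)$, and has average $Q_N$ under every $\nu^N$ with $\nu\ll\mu$. By Lemma~\ref{l:complete}, $Q^{\bar x}=Q_N$ for $\mu^N$-almost all $\bar x$. Fix a sequence $x_1,x_2,\ldots$ all of whose finite subsequences have this property.

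Ramsey's theorem gives infinite sets of indices $I_2\supseteq I_3\supseteq\cdots$ such that $T^g_N(x_{i_1},\ldots,x_{i_N})$ has the same value $t_N$ for all $i_1<\cdots<i_N$ in $I_N$. For distinct $u_1,\ldots,u_n,u$ put
\[
\gamma_n(u_1,\ldots,u_n,\bar y)(u)=g_n(x_{i_1},\ldots,x_{i_n},\bar y)(x_i),
\]
where $i_1,\ldots,i_n,i\in I_{n+1}$ are in the same relative order as $u_1,\ldots,u_n,u$. The choice of the indices does not matter. In case of a tie, let the value be $0$. Since $I_N\subseteq I_{n+1}$ for $n<N$, the table of $\gamma$ on an increasing $N$-tuple is $t_N$. A sample from $\lambda$ is an increasing tuple permuted uniformly at random, so its record has the law $Q_N$.
\end{proof}

In the rest of this section $\gamma$ is a rank rule that is not blind, and $(U_i,Y_i)$ is a null sample from $\lambda$.

\begin{lemma}
Let $0\leq s<t\leq1$ and $(s,t)\neq(0,1)$. For some $n$,
\[P[\gamma_n(\bar U,\bar Y)(s)\neq\gamma_n(\bar U,\bar Y)(t)]>0.\]
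\label{l:separate}
\end{lemma}

\begin{proof}
A sample of $n$ distinct points cuts the interval into gaps, numbered $0,\ldots,n$ from the left, and the classifier is constant on each gap. As $\gamma$ is not blind, there are an $n$, an ordering and a labelling for which its values $c_0,\ldots,c_n$ on the gaps are not all equal. If $s>0$, choose $k$ with $c_k\neq c_n$. With positive probability the sample has this ordering and labelling, with $k$ points in $(0,s)$ and the rest in $(s,t)$. Then the predictions at $s$ and $t$ are $c_k$ and $c_n$. If $t<1$, choose $k$ with $c_k\neq c_0$, and place $k$ points in $(s,t)$ and the rest in $(t,1)$.
\end{proof}

Say that we are in the {\em cyclic case} if $\gamma$ depends only on the labels and the cyclic order of the points, and in the {\em linear case} otherwise. Let $J=\R/\Z$ in the former case and $J=[0,1]$ in the latter. By analogy with the neighbourhood distance of a graphon \citep{LS}, set
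\[
D(s,t)=\sum_{N\geq2}2^{-N}P\left[T^\gamma_N(s,U_2,\ldots,U_N)\neq T^\gamma_N(t,U_2,\ldots,U_N)\right],\qquad s,t\in[0,1].
\]

\begin{lemma}
The function $D$ is a continuous metric on $J$.
\label{l:metric}
\end{lemma}

\begin{proof}
Clearly $D$ is a pseudometric on $[0,1]$. The two tables can differ only if some $U_i$ lies between $s$ and $t$, so $D(s,t)\leq\sum_N2^{-N}(N-1)|s-t|=|s-t|$. By Lemma~\ref{l:separate}, the only distinct points that can be at distance zero are $0$ and $1$. Finally, $D(0,1)=0$ means that no table changes when the smallest point is moved past all the others. Such moves generate the cyclic shifts, so this is exactly the cyclic case.
\end{proof}

\section{Charts}
\label{s:charts}

Fix a rule $g$ and a rank rule $\gamma$ that is not blind. A {\em chart} for $\mu\in\M$ is a Borel map $\phi\colon\Omega\to[0,1]$ which has law $\lambda$ under $\mu$ and satisfies
\[
T^g_N(x_1,\ldots,x_N)=T^\gamma_N(\phi(x_1),\ldots,\phi(x_N))\qquad\mu^N\mbox{-a.e., for all }N.
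\]
Charts that agree $\mu$-almost everywhere are identified. The next two lemmas adapt to our setting the familiar principle that a function of several variables without twin points is determined by the law of its values on a sample \citep{V,BCL}.

\begin{lemma}
Let $(X_i,U_i,Y_i)$, $i\geq0$, be i.i.d.\ triples such that $(X_i,Y_i)$ is a null sample from $\mu$ and $(U_i,Y_i)$ is a null sample from $\lambda$. Suppose that almost surely, for all $n$,
\[g_n(X_1,\ldots,X_n,\bar Y)(X_0)=\gamma_n(U_1,\ldots,U_n,\bar Y)(U_0).\]
Then $U_0=\phi(X_0)$ almost surely, where $\phi$ is a chart for $\mu$.
\label{l:graph}
\end{lemma}

\begin{proof}
Let $G$ be the set of pairs $(x,u)\in\Omega\times(0,1)$ such that $g_n(\bar X,\bar Y)(x)=\gamma_n(\bar U,\bar Y)(u)$ almost surely for all $n$. It is Borel, and contains $(X_0,U_0)$ almost surely by Fubini's theorem. By Lemma~\ref{l:separate}, each $x$ is paired with at most one $u$. So by (D2), $G$ is the graph of a Borel function $\phi$ on a Borel set; extend it by zero. Now $U_i=\phi(X_i)$ almost surely. Each labelling has positive probability and is independent of the points $X_i$, so the assumed equality holds for all labellings, and $\phi$ is a chart.
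\end{proof}

\begin{lemma}
If the records of $g$ on null samples from $\mu$ have the same laws as those of $\gamma$ on null samples from $\lambda$, then $\mu$ has a chart.
\label{l:exists}
\end{lemma}

\begin{proof}
The record of $g$ on an infinite null sample $(X_i,Y_i)$ and the record of $\gamma$ on an infinite null sample $(U_i,Y_i')$ have the same law. Couple the samples by first drawing the common record, and then drawing each sample, independently, from its conditional law given that record. A record includes the labels, so $Y_i=Y_i'$. The construction commutes with the finite permutations of the indices, and so the sequence $(X_i,U_i,Y_i)$ is exchangeable. By de Finetti's theorem, it is a mixture of i.i.d.\ sequences. In almost every component of the mixture the two records agree almost surely, and, by the law of large numbers, $(X_i,Y_i)$ and $(U_i,Y_i)$ have their original laws. Apply Lemma~\ref{l:graph} to such a component.
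\end{proof}

The {\em rigid motions} of $J$ are $u\mapsto u$ and $u\mapsto1-u$ in the linear case, and $u\mapsto c\pm u$ modulo $1$ in the cyclic case.

\begin{lemma}
If $\phi$ and $\psi$ are charts for $\mu$, then $\psi=r\circ\phi$ for a rigid motion $r$ of $J$. If $r$ reverses the orientation, then $\gamma$ is invariant under reversal of the order.
\label{l:unique}
\end{lemma}

\begin{proof}
For $\mu^2$-almost all $(x,x')$,
\begin{equation}
D(\phi(x),\phi(x'))=\sum_{N\geq2}2^{-N}P\left[T^g_N(x,X_2,\ldots,X_N)\neq T^g_N(x',X_2,\ldots,X_N)\right],
\label{eq:intrinsic}
\end{equation}
and the same holds for $\psi$. Let $S\subseteq J\times J$ be the support of the law of $(\phi,\psi)$. By continuity, $D(s,t)=D(s',t')$ for all $(s,s'),(t,t')\in S$. The set $S$ is compact, and both of its projections are all of $J$. Since $D$ is a metric, $S$ is the graph of a homeomorphism $r$. This homeomorphism preserves $\lambda$, hence is a rigid motion.

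Further, $T^\gamma_N(r(u_1),\ldots,r(u_N))=T^\gamma_N(u_1,\ldots,u_N)$ almost everywhere. In the cyclic case the rotations also preserve the tables. So in both cases, if $r$ reverses the orientation, then $u\mapsto1-u$ preserves the tables.
\end{proof}

Let $\phi$ be a chart for $\rho$, and let $\nu\ll\rho$. The distribution function $H_\nu(u)=\nu[\phi\leq u]$ is continuous and non-decreasing. Under $\nu$ the map $H_\nu\circ\phi$ has law $\lambda$, and so almost surely gives a sample the same ranks as $\phi$ does. Thus it is a chart for $\nu$. We call it the {\em restriction} of $\phi$ and denote it $\phi|\nu$. It depends only on the order which $\phi$ induces on $\nu^2$-almost all pairs. In particular, $(\phi|\nu)|\kappa=\phi|\kappa$ whenever $\kappa\ll\nu$.

From here to the end of Section~\ref{s:measures}, $g$ is distribution-free and not blind, and $\gamma$ is given by Lemma~\ref{l:model}. Then $\gamma$ is not blind, and every member of $\M$ has a chart. Fix $\mu_0\in\M$ and a chart $\phi_0$ for it. If $\rho\in\M$ dominates $\mu_0$, call a chart $\phi$ for $\rho$ {\em normal} if
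\begin{enumerate}
\item[(N1)] $\phi|\mu_0=\phi_0$, and
\item[(N2)] in the cyclic case, $\mu_0[\phi\leq u]>0$ for all $u>0$.
\end{enumerate}

\begin{lemma}
Every $\rho\in\M$ dominating $\mu_0$ has a unique normal chart, $\phi_\rho$. If $\rho'\in\M$ dominates $\rho$, then $\phi_{\rho'}|\rho=\phi_\rho$.
\label{l:normal}
\end{lemma}

\begin{proof}
Take any chart $\phi$ for $\rho$. By Lemma~\ref{l:unique}, $\phi|\mu_0=r\circ\phi_0$. If $r$ reverses the orientation, then $1-\phi$ is also a chart, and we use it instead. So we may assume that $r$ preserves the orientation, which settles the linear case. In the cyclic case $\phi|\mu_0=\phi_0+c$ modulo $1$, with $0\leq c<1$. Let $b$ be the largest number with $H_{\mu_0}(b)=c$. Then $\phi-b$ modulo $1$ is a chart satisfying (N1), and the maximality of $b$ gives (N2).

Let $\phi$ and $\psi=r\circ\phi$ be normal. They order $\mu_0^3$-almost every triple in the same way, so $r$ preserves the orientation. In the cyclic case, let $\e>0$. Up to $\mu_0$-null sets, both $[\phi\leq\e]$ and $[\psi\leq\e]$ have the form $[\phi_0\leq\delta]$ with $\delta>0$, so they meet in a set of positive measure. Hence $r$ is a rotation by at most $\e$. In both cases $r$ is the identity.

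Finally, $\phi_{\rho'}|\rho=H_\rho\circ\phi_{\rho'}$ satisfies (N1) because restrictions compose, and (N2) because $H_\rho(u)\to0$ as $u\to0$.
\end{proof}

\section{Ordering the measures}
\label{s:measures}

If $\rho\in\M$ dominates $\mu_0$ and $\kappa\in\M$, let $\ell_\rho(\kappa)$ be the essential infimum of $\phi_\rho$ with respect to $\kappa$. The set of points lying to the left of $\kappa$ can be chosen independently of $\rho$.

\begin{lemma}
There is a Borel set $L\subseteq\Omega\times\M$ whose sections $L_\kappa=\{x\colon(x,\kappa)\in L\}$ satisfy
\[
L_\kappa=[\phi_\rho<\ell_\rho(\kappa)]\quad\mbox{up to a $\rho$-null set}
\]
whenever $\rho\in\M$ dominates $\mu_0$ and $\kappa$.
\label{l:left}
\end{lemma}

\begin{proof}
Let $\Pi$ be the set of pairs $(\pi_0,\pi_1)$ of probability measures on $\Omega\times[0,1]$ with the following properties, where $\pi=(\pi_0+\pi_1)/2$.
\begin{enumerate}
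\item The first marginal of $\pi_0$ is $\mu_0$, the first marginal $\kappa$ of $\pi_1$ is in $\M$, and the second marginal of $\pi$ is $\lambda$.
\item For all $N$, $T^g_N(\bar x)=T^\gamma_N(\bar u)$ holds $\pi^N$-almost everywhere.
\item For $\pi_0$-almost all $(x,u)$, $\pi_0(\Omega\times[0,u])=\phi_0(x)$. In the cyclic case, also $\pi_0(\Omega\times[0,1/k])>0$ for all $k$.
\end{enumerate}
By (D1), $\Pi$ is Borel. By Lemma~\ref{l:graph}, applied after attaching independent fair labels, $\pi$ is carried by the graph of a chart for $\tau=(\mu_0+\kappa)/2$. The third property says that this chart is normal. Thus $\pi_0$ and $\pi_1$ are the lifts of $\mu_0$ and $\kappa$ to the graph of $\phi_\tau$. By Lemma~\ref{l:normal}, the map $(\pi_0,\pi_1)\mapsto\kappa$ is a bijection from $\Pi$ to $\M$. By (D2), both $\pi$ and $\ell_\tau(\kappa)$ are Borel functions of $\kappa$.

Call $s$ a {\em position} of $x$ relative to $\kappa$ if, for all $N$,
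\[
T^g_N(x,x_2,\ldots,x_N)=T^\gamma_N(s,u_2,\ldots,u_N)\quad\mbox{for $\pi^{N-1}$-almost all }(x_i,u_i)_{i=2}^N.
\]
Here $s$ ranges over $[0,1]$ in the linear case and over $(0,1]$ in the cyclic case. This is a Borel condition on $(x,\kappa,s)$, and by Lemma~\ref{l:metric} there is at most one position. Let $L$ consist of the pairs $(x,\kappa)$ for which the position exists and is at most $\ell_\tau(\kappa)$. By (D2), $L$ is Borel.

Let $\rho$ dominate $\tau$, and put $H(u)=\tau[\phi_\rho\leq u]$, so that $\phi_\tau=H\circ\phi_\rho$ $\tau$-almost everywhere. Draw $x$ from $\rho$ and $x_2,\ldots,x_N$ from $\tau$. Almost surely $H\circ\phi_\rho$ takes distinct values at these points, and so ranks them as $\phi_\rho$ does. Therefore $\rho$-almost every $x$ has the position $H(\phi_\rho(x))$; in the cyclic case this number is positive by (N2). Now $\ell_\tau(\kappa)=H(\ell_\rho(\kappa))$, while $H(u)>H(\ell_\rho(\kappa))$ for every $u>\ell_\rho(\kappa)$. So for $\rho$-almost all $x$, we have $x\in L_\kappa$ if and only if $\phi_\rho(x)\leq\ell_\rho(\kappa)$. Equality has probability zero.
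\end{proof}

For $\mu,\nu\in\M$ write $\mu\preceq\nu$ if $\nu(L_\mu)=0$. This relation is Borel by (D1). By Lemma~\ref{l:left}, for every $\rho$ dominating $\mu_0$, $\mu$ and $\nu$,
\[
\mu\preceq\nu\iff\ell_\rho(\mu)\leq\ell_\rho(\nu).
\]
Since one $\rho$ serves for any three measures, $\preceq$ is a total preorder. Its strict part $\mu\prec\nu$ is equivalent to $\mu(L_\nu)>0$. Fix a Borel map $f\colon\M\to2^\alpha$ as in Theorem~\ref{th:HMS}.

For a string $t\in2^\beta$, $\beta\leq\alpha$, let $\M_t$ be the set of all $\kappa$ such that $f(\kappa)$ extends $t$. We write $t0$ and $t1$ for the one-letter extensions of $t$, and $t\rs\xi$ for its prefix of length $\xi$. A set $C\subseteq\M_t$ is {\em cofinal} if for each $\kappa\in\M_t$ there is $\kappa'\in C$ with $\kappa\preceq\kappa'$.

\begin{lemma}
Let $\beta\leq\alpha$. There are countable cofinal sets $C_t\subseteq\M_t$, $t\in2^\beta$, such that, with $E_t=\bigcup_{\kappa\in C_t}L_\kappa$, the set $\{(x,t)\colon x\in E_t\}$ is universally measurable.
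\label{l:cofinal}
\end{lemma}

\begin{proof}
For $\xi\leq\alpha$ let $A_\xi=\{s\in2^\xi\colon\M_s\neq\emptyset\}$. By (D3), this set is universally measurable, and there is a universally measurable map $w_\xi\colon A_\xi\to\M$ with $w_\xi(s)\in\M_s$. Extend $t\in2^\beta$ to $t^\ast\in2^\alpha$ recursively: for $\beta\leq\xi<\alpha$, put $t^\ast(\xi)=1$ if and only if $(t^\ast\rs\xi)1\in A_{\xi+1}$. By induction on $\xi$, the map $t\mapsto t^\ast$ is universally measurable. Let
\[
C_t=\{w_\xi(t^\ast\rs\xi)\colon\beta\leq\xi\leq\alpha,\ t^\ast\rs\xi\in A_\xi\}.
\]
The measurability claim follows, as $L$ is Borel and $\alpha$ is countable.

Let $\kappa\in\M_t$. If $f(\kappa)=t^\ast$, then $\kappa\preceq w_\alpha(t^\ast)$. Otherwise let $\xi$ be the first place where $f(\kappa)$ and $t^\ast$ differ. The value $f(\kappa)(\xi)=1$ would force $t^\ast(\xi)=1$. So $f(\kappa)(\xi)=0$ and $t^\ast(\xi)=1$, whence $t^\ast\rs(\xi+1)\in A_{\xi+1}$ and $\kappa\prec w_{\xi+1}(t^\ast\rs(\xi+1))$.
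\end{proof}

\section{Distribution-free rules}
\label{s:free}

\begin{theorem}
Let $g$ be a rule that is not blind under some $\mu\in\M$. Then $g$ is distribution-free if and only if it is represented by a rank rule $\gamma$ and a universally measurable map $\Phi\colon\Omega\to2^\alpha$, for some countable ordinal $\alpha$.
\label{th:lex}
\end{theorem}

\begin{proof}
The ranks of an i.i.d.\ sample without ties form a uniformly distributed permutation, so a represented rule is distribution-free. Conversely, let $g$ be distribution-free, and use the objects of Section~\ref{s:measures}. Define the letters of $\Phi(x)$ recursively:
\[
\Phi(x)(\beta)=0\iff x\in E_{t0},\quad\mbox{where }t=\Phi(x)\rs\beta.
\]
By Lemma~\ref{l:cofinal} and induction, $\Phi$ is universally measurable. Each member of $\M$ is dominated by some $\rho\in\M$ that also dominates $\mu_0$. It is therefore enough to show that, for such a $\rho$, the maps $\Phi$ and $\phi_\rho$ order $\rho^2$-almost every pair in the same way.

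{\em There are no inversions.} By Lemmas~\ref{l:left} and~\ref{l:normal}, applied to $(\rho+\kappa)/2$, each set $L_\kappa$ has the form $[\phi_\rho<c]$ up to a $\rho$-null set. The same is then true of each $E_t$. Fix $\beta<\alpha$ and consider the pairs $(x,x')$ such that $\Phi(x)$ extends $t0$ and $\Phi(x')$ extends $t1$ for some $t\in2^\beta$. For almost every such pair, the common prefix $t$ is one of the countably many atoms of the law of $\Phi\rs\beta$. For each fixed $t$ we have $x\in E_{t0}$ and $x'\notin E_{t0}$, so $\phi_\rho(x)<\phi_\rho(x')$ almost everywhere. As $\alpha$ is countable, almost surely $\Phi(x)<\Phi(x')$ implies $\phi_\rho(x)<\phi_\rho(x')$.

{\em There are no ties.} Suppose that $\rho[\Phi=s]>0$, and let $\nu$ be $\rho$ conditioned on this event. Let $\nu'$ and $\nu''$ be $\nu$ conditioned on the chart $\phi_\rho|\nu$ exceeding $1/2$ and $3/4$, respectively. Then $\nu\prec\nu'\prec\nu''$. Let $\kappa$ be either $\nu'$ or $\nu''$. We show by induction on $\beta\leq\alpha$ that $\kappa\in\M_{s\rs\beta}$. Only the successor step needs an argument, so let $t=s\rs\beta$ and $\kappa\in\M_t$.

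If $s(\beta)=0$, then $\kappa(E_{t0})=1$. Hence $\kappa(L_{\kappa'})>0$, that is, $\kappa\prec\kappa'$, for some $\kappa'\in C_{t0}$. This excludes $\kappa\in\M_{t1}$. If $s(\beta)=1$, then $\nu(E_{t0})=0$. Hence $\kappa'\preceq\nu\prec\kappa$ for all $\kappa'\in C_{t0}$, and by cofinality this excludes $\kappa\in\M_{t0}$.

It follows that $f(\nu')=s=f(\nu'')$, contrary to $\nu'\prec\nu''$.
\end{proof}

\begin{remark}
The ordinal cannot be bounded in advance. Order $\Omega=[0,1]^\beta$ lexicographically, let $g_1$ report whether $x_1<x$, and let $g_n=0$ for $n>1$. A representing map $\Phi\colon\Omega\to2^\alpha$ is almost surely increasing under all $\mu\in\M$, or almost surely decreasing under all of them. Suppose $\alpha<\beta$, and ignore the sets that are null for every $\mu\in\M$. If $\Phi\rs\xi$ is constant on a cylinder fixing the first $\xi$ coordinates, then by monotonicity the next letter of $\Phi$ is constant on all but at most one of the subcylinders fixing the next coordinate. After $\alpha$ steps, $\Phi$ is constant on an uncountable cylinder, which is impossible.

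Blind rules do have to be excluded. Such a rule may compare the points labelled $0$ in one order and the points labelled $1$ in an unrelated order.
\end{remark}

\section{Universal consistency}
\label{s:consistency}

Call a random pair $(A,B)$ of points of $\Omega$ {\em confusable} if its marginals are continuous, $A\neq B$ almost surely, and the following holds for independent copies $(A_i,B_i)$: for every $N$, almost surely, the table $T^g_N(Z_1,\ldots,Z_N)$ is the same for all $2^N$ choices of $Z_i\in\{A_i,B_i\}$.

\begin{lemma}
If there is a confusable pair, then there is a learning problem with a continuous marginal and zero Bayes error in which the expected error of $g_n$ is $1/2$ for every $n$.
\label{l:coin}
\end{lemma}

\begin{proof}
Countably many Borel sets separate the points of $\Omega$, so for some Borel set $V$ the event $[A\in V,\ B\notin V]$ has positive probability. Conditioned on it, the pair stays confusable. Let $Y$ be an independent fair label, and put $X=A$ if $Y=1$ and $X=B$ otherwise. Then $Y=1_V(X)$, so the Bayes error is zero. If $\sigma$ is an independent sample from this problem, then $g_n(\sigma)(X)=g_n(\sigma)(A)$ almost surely, and the latter is independent of $Y$.
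\end{proof}

\begin{lemma}
Let $g$ be distribution-free and not blind. If there is no confusable pair, then $g$ is represented by a rank rule and a Borel injection $F\colon\Omega\to[0,1)$.
\label{l:circle}
\end{lemma}

\begin{proof}
We use the objects of Section~\ref{s:measures}. Say that a string $t$ {\em splits} if $\M_{t0}$ and $\M_{t1}$ are both non-empty.

{\em Step 1: only countably many strings split.} Otherwise uncountably many of them have the same length $\beta$. Consider the Borel set of triples $(t,\kappa,\kappa')$ with $t\in2^\beta$, $\kappa\in\M_{t0}$ and $\kappa'\in\M_{t1}$. By (D4), there is a random such triple in which $t$ has a continuous law. Since $\kappa\prec\kappa'$, we can condition $\kappa$ on $L_{\kappa'}$. Draw $A$ and $B$ independently from this conditional measure. They have continuous laws and are almost surely distinct.

Take $N$ independent copies and condition on the triples $(t_i,\kappa_i,\kappa_i')$, where almost surely the $t_i$ are distinct. Let $\rho$ dominate $\mu_0$ and all the $\kappa_i,\kappa_i'$. For each fixed choice of $Z_i\in\{A_i,B_i\}$, the conditional law of $(Z_1,\ldots,Z_N)$ is absolutely continuous with respect to $\rho^N$. If $t_i<t_j$, then $\kappa_i'\prec\kappa_j$, and so almost surely
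\[
\phi_\rho(Z_i)<\ell_\rho(\kappa_i')<\ell_\rho(\kappa_j)\leq\phi_\rho(Z_j).
\]
Thus $T^g_N(Z_1,\ldots,Z_N)=T^\gamma_N(t_1,\ldots,t_N)$ whatever the choice. The pair is confusable, a contradiction.

{\em Step 2: a real function represents $g$.} Let $\kappa_1,\kappa_2,\ldots$ be a sequence in $\M$ containing a member of $\M_{t0}$ and a member of $\M_{t1}$ for every splitting $t$. Suppose $\nu_1\prec\nu_2\prec\nu_3$. Let $t$ be the longest common prefix of $f(\nu_1)$ and $f(\nu_2)$, and $t'$ that of $f(\nu_2)$ and $f(\nu_3)$. Both $t1$ and $t'0$ are prefixes of $f(\nu_2)$. Some $f(\kappa_j)$ extends the longer of the two, hence both, and so $\nu_1\prec\kappa_j\prec\nu_3$.

Define a Borel function with values in $[0,1/2]$ by
\[
F_0(x)=\sum_{j\colon x\notin L_{\kappa_j}}3^{-j}.
\]
Given $\mu\in\M$, let $\rho$ dominate $\mu$, $\mu_0$ and all the $\kappa_j$. Every $u\in[0,1)$ equals $\ell_\rho(\nu)$, where $\nu$ is $\rho$ conditioned on $[\phi_\rho>u]$. By the previous paragraph, the numbers $\ell_\rho(\kappa_j)$ are therefore dense in $[0,1]$. By Lemma~\ref{l:left}, $F_0$ is $\rho$-almost everywhere a strictly increasing function of $\phi_\rho$. Hence $(\gamma,F_0)$ represents $g$. In particular, the fibres of $F_0$ are countable, since an uncountable Borel set carries a continuous measure.

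{\em Step 3: the function can be made injective.} Suppose that $F_0$ takes uncountably many values more than once. Apply (D4) to the Borel set of pairs $a\neq b$ with $F_0(a)=F_0(b)$. We get a random such pair $(A,B)$ for which $F_0(A)$ has a continuous law, and so $A$ and $B$ have continuous laws too. Equation~(\ref{eq:rep}), applied to the average of these two laws, shows that the pair is confusable, again a contradiction.

So $F_0$ is injective outside a countable set. Give the points of that set distinct values in $(1/2,1)$. The resulting Borel injection $F$ equals $F_0$ almost everywhere for every $\mu\in\M$.
\end{proof}

\begin{theorem}
For every distribution-free rule $g$, at least one of the following holds.
\begin{enumerate}
\item The rule is represented by a rank rule and a Borel injection $F\colon\Omega\to[0,1)$.
\item In some learning problem with a continuous marginal and zero Bayes error, the expected error of $g_n$ equals $1/2$ for every $n$.
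\end{enumerate}
In particular, a universally consistent rule is distribution-free if and only if it satisfies the first condition.
\label{th:main}
\end{theorem}

\begin{proof}
If $g$ is not blind, combine Lemmas~\ref{l:coin} and~\ref{l:circle}. If it is blind, take any $\mu\in\M$ and label the points by a set of measure $1/2$. The law of a sample is absolutely continuous with respect to that of a null sample, so the classifier is almost surely constant almost everywhere, and has error $1/2$. For the last claim, consistency excludes the second condition, and a represented rule is distribution-free.
\end{proof}

Both theorems have a version in which no learning rule is mentioned.

\begin{corollary}
Let $h_j\colon\Omega^{n_j}\to\R$, $j=1,2,\ldots$, be Borel functions. Suppose that for an i.i.d.\ sequence $X_i\sim\mu$, the array of all the values $h_j(X_{i_1},\ldots,X_{i_{n_j}})$ with distinct indices has the same law for every $\mu\in\M$. Then there are a countable ordinal $\alpha$ and a universally measurable map $\Phi\colon\Omega\to2^\alpha$ such that, almost surely under every $\mu\in\M$, the values $\Phi(X_i)$ are distinct and each $h_j$ is a fixed function of the $\Phi$-ranks of its arguments.

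Moreover, either $\Phi$ can be replaced with a Borel injection into $[0,1)$, or there are mutually singular $\mu,\nu\in\M$ such that the array keeps the same law when any prescribed observations are drawn from $\nu$ instead of $\mu$.
\label{c:statistics}
\end{corollary}

\begin{proof}
List the indicators of the sets $[h_j<q]$, $q$ rational, with the arguments permuted in all possible ways. Assign to each indicator $b$, of $m$ arguments, its own sample size $n\geq m$, and put $g_n(\bar x,\bar y)(x)=b(x,x_1,\ldots,x_{m-1})$. Let the remaining $g_n$ be zero. This rule is distribution-free.

If it is blind, then resampling any one argument almost surely leaves each indicator unchanged. So each $h_j$ is almost surely a constant, the same for all $\mu$, and any Borel injection will do. Otherwise apply Theorem~\ref{th:lex}. The rank rule cannot depend on the unused arguments $x_m,\ldots,x_n$, because, given the used ones, almost surely every way of interleaving the others has positive probability. This proves the first claim. By Lemma~\ref{l:circle}, either a Borel injection suffices, or there is a confusable pair. In the latter case, condition the pair as in Lemma~\ref{l:coin} and take its marginals for $\mu$ and $\nu$.
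\end{proof}

Thus, a two-sample test based on such an array can be consistent against all continuous alternatives only if it is a univariate rank test applied after a Borel injection.

\section{Euclidean domains}
\label{s:euclid}

A rule in $\R^d$ {\em commutes with translations} if its prediction is unchanged when the same vector is added to the sample points and to the test point. For such rules it is enough to look at distributions with a density.

\begin{theorem}
Let $g$ be a rule in $\R^d$, $d\geq2$, that commutes with translations. Suppose that its records on null samples have the same laws under all distributions having a density. Then there is a half-space $V$ such that, for standard Gaussian points labelled by $1_V$, the expected error of $g_n$ is $1/2$ for every $n$.
\label{th:euclid}
\end{theorem}

\begin{proof}
Let $\mu$ be the standard Gaussian measure. If $g$ is blind under $\mu$, any half-space with the origin on its boundary will do. Otherwise Lemmas~\ref{l:model} and~\ref{l:exists} give a rank rule that is not blind and a chart $\phi$ for $\mu$. We show that $\phi$ depends on one linear coordinate only.

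Let $\mu_v$ be the law of $X-v$, where $X\sim\mu$. Both $\phi(\cdot+v)$ and $H_{\mu_v}\circ\phi$ are charts for $\mu_v$. As $\mu_v$ and $\mu$ have the same null sets, $H_{\mu_v}$ is an increasing homeomorphism of $[0,1]$. By Lemma~\ref{l:unique}, there is a homeomorphism $r_v$ of $J$ with
\[
\phi(x+v)=r_v(\phi(x))\quad\mbox{for almost all }x.
\]
It is unique, so $r_{v+w}=r_v\circ r_w$, and $r_v=r_{v/2}\circ r_{v/2}$ preserves the orientation. As $v\to0$, $\phi(\cdot+v)\to\phi$ in measure. So $r_v$ tends to the identity in measure, and, being monotone, uniformly. Thus $(v,u)\mapsto r_v(u)$ is a continuous action of $\R^d$ on $J$.

By Fubini's theorem, there is $x_0$ such that $\phi(x_0+v)=r_v(u_0)$ for almost all $v$, where $u_0=\phi(x_0)$. The stabilizer $K$ of $u_0$ is a closed subgroup of $\R^d$. The manifold $\R^d/K$ maps to $J$ continuously and injectively, so its dimension is at most one, and $K$ contains a hyperplane $a^\perp$. Hence $\phi(x)$ is almost everywhere a function of $\langle a,x\rangle$.

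Take a non-zero $b\perp a$, and let $V=\{x\colon\langle b,x\rangle>0\}$. The label $1_V(X)$ is fair and independent of $\phi(X)$, whereas the prediction almost surely depends on the test point only through $\phi(X)$.
\end{proof}

\section{Concluding remarks}
\label{s:remarks}

The circle in Theorem~\ref{th:main} is determined by the rule, as long as the rule is not blind. The right-hand side of (\ref{eq:intrinsic}) involves only $g$ and $\mu$. Almost surely, the completion of an infinite sample in this metric is an arc or a circle, which fixes the cyclic order of the sample up to orientation. The orientation is the one part of Pestov's structure that can be dropped. To see this, predict $y_1$ for $n\leq3$, and for larger $n$ apply his rule to the points numbered $4$ to $n$, orienting the circle by $x_1,x_2,x_3$ (in a fixed way if two of them coincide). His rule starts by predicting the first label it receives, so the new rule is still monotone and universally consistent.

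We have only treated deterministic rules. We also do not know whether the map $\Phi$ of Theorem~\ref{th:lex} can always be chosen Borel, as it can in the consistent case; the loss occurs in Lemma~\ref{l:cofinal}. Finally, our hypothesis concerns the whole record. It would be interesting to know how small a part of it, for instance the cross-validation errors alone, must be distribution-free in order to force an order on the domain.

\end{document}
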